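\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper, margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbN}{\mathbb{N}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\title{Tight Bounds on the Robustness of Nearest Neighbors in Arbitrary Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When labels are noisy, the $k$-nearest neighbor classifier needs more neighbors to resist adversarial examples than it needs to be accurate. Wang, Jha and Chaudhuri proved that order $\sqrt{dn\log n}/\Delta$ neighbors suffice for $n$ samples in dimension $d$ with label margin $\Delta$, and asked whether so many are necessary. For the Euclidean distance, logarithmically many are now known to be enough. We show that their rate is nevertheless the right one once the distance may be any norm. Over all norms on $\bbR^d$, $d\ge3$, and all densities on the cube with relative entropy at most $H$, the number of neighbors needed is
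\[ \Theta\Big(\sqrt{dHn\log(1/\Delta)}\,/\,\Delta\Big). \]
For constant $H$ and polynomially small $\Delta$, this is their expression, logarithm included. The lower bound holds for norms arbitrarily close to any given norm. Without an entropy bound, no $k=o(n)$ suffices: in a suitable norm on $\bbR^3$, nearest neighbors is consistent but asymptotically nowhere robust on uniform data from a circle.
\end{abstract}

\section{Introduction}

A classifier that is deployed against an adversary must be correct on typical inputs and also on small perturbations of them. Many accurate classifiers fail the second requirement~\cite{biggio,szegedy}, so it is important to know what a learning algorithm has to pay in order to meet it.

Wang, Jha and Chaudhuri~\cite{WJC} studied this question for $k$-nearest neighbors, where the price is the number of neighbors. They showed that label noise destroys robustness when $k$ is constant. They also showed that robustness is restored when
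\begin{equation}\label{eq:wjc}
k\ \ge\ C\sqrt{dn\log n}\,/\,\Delta ,
\end{equation}
in regions where the conditional probability of the label stays $\Delta$ away from $1/2$. They worked with the Euclidean distance, remarked that the analysis extends to any metric, and asked whether such a large $k$ is necessary.

Later work suggests that \eqref{eq:wjc} is very loose, since $k=\omega(\log n)$ is enough for the Euclidean distance~\cite{BC21,jiang}. Those arguments count the subsets of the sample that balls can cut out, and so they depend on the shape of the balls. Accuracy has no such dependence: nearest neighbors is universally consistent in every norm on $\bbR^d$~\cite{stone,CKP}.

This work determines how many neighbors are needed for robustness in every norm. We measure the regularity of the data by its relative entropy $H$ with respect to the uniform distribution. In dimension $d\ge3$, the answer is $\sqrt{dHn\log(1/\Delta)}/\Delta$, up to absolute constants, for large $n$ and nearly the whole range of $\Delta$. Thus the guarantee of~\cite{WJC} does extend to all norms when $H$ is bounded. In that generality, the only possible improvement to the order of \eqref{eq:wjc} is to replace $\log n$ by $\log(1/\Delta)$. An arbitrarily small distortion of any norm, including $\ell_2$ and $\ell_\infty$, produces the lower bound.

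Next, we fix the distribution and let $n$ grow. Among sequences $k_n=o(n)$, robustness for all norms and all densities of finite entropy holds exactly when $k_n=\Omega(\sqrt n)$. If all densities are allowed, then every such sequence can have robustness radius tending to zero at all points simultaneously.

Finally, we show that the data need not be contrived. There is a norm on $\bbR^3$ in which the uniform distribution on a circle defeats every $k_n=o(n)$.

\subsection{Related Work}

\subsubsection{Related Work on Adversarial Examples}

Following~\cite{WJC}, the papers~\cite{yang,BC20} study attacks, defenses and large sample limits for non-parametric classifiers. The closest result to ours is due to Bhattacharjee and Chaudhuri~\cite{BC21}. They show that $k=\omega(\log n)$, $k=o(n)$ gives a robust form of consistency, and that $k=O(\log n)$ does not. Their setting allows a general metric on $\bbR^d$, and their sufficient condition involves the number of distinct neighbor sets. Section~\ref{sec:limit} shows that this condition is a real restriction on the metric: $k=\omega(\log n)$ does not suffice for all norms. To our knowledge, no lower bound growing faster than $\log n$ was known in a normed space of fixed dimension.

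\subsubsection{Related Work on Nearest Neighbors}

Uniform error bounds for nearest neighbor regression appear in~\cite{kpotufe,XK,jiang}. If balls have VC dimension $V$, the stochastic error in these bounds is of order $\sqrt{V\log n/k}$, so that order $V\log n/\Delta^2$ neighbors suffice. Our upper bound needs no assumption on $V$.

\subsubsection{Other Related Work}

Nasz\'odi and Taschuk~\cite{NT} proved that the positive homothets of a planar convex body have VC dimension at most $3$, while the translates of a convex body in $\bbR^3$ can have infinite VC dimension. Bhusal et al.~\cite{bhusal} give corresponding results for norm balls. Infinite VC dimension is therefore a known phenomenon. Our constructions start from the idea in~\cite{NT} of placing different patterns on parallel sections of a strictly convex surface. For a tight rate we must shatter sets of large volume rather than points, and then distribute the data among them optimally.

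We also borrow the idea of letting the digits of one real parameter control many bits~\cite{BMM}, the combination of bracketing with truncation~\cite{ossiander}, and the practice of mixing hard instances for different sample sizes~\cite{devroye}.

\section{The Setting and Definitions}

\subsection{The Basic Setup}

Instances lie in $\calX=[0,1]^d$ and labels in $\{0,1\}$. The training set $S_n$ consists of $n$ independent examples with marginal $\mu$ and $\eta(x)=\Pr(y=1\mid x)$. A norm $\|\cdot\|$ on $\bbR^d$ is used to find neighbors and to measure perturbations. Its closed and open balls are $B(x,r)$ and $B^o(x,r)$. We write $|\cdot|$ for the Euclidean norm and $\vol$ for Lebesgue measure. Logarithms are natural, and $\bbN=\{1,2,\dots\}$.

\begin{definition}[Entropy]
If $\mu$ has density $\varphi$, its entropy relative to the uniform distribution is $H(\mu)=\int_\calX\varphi\log\varphi\in[0,\infty]$.
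\end{definition}

Thus $H(\mu)<\infty$ says that $\mu$ has finite differential entropy.

\subsection{Robustness and Astuteness}

We use the notions of~\cite{WJC}.

\begin{definition}[Robustness Radius]
For a classifier $f$ and $x\in\calX$, let
\[ \rho(f,x)=\inf\{\|x'-x\| : x'\in\calX,\ f(x')\ne f(x)\}. \]
\end{definition}

The \emph{robustness} of $f$ at radius $r$ is the probability that a test point has $\rho(f,x)\ge r$. Its \emph{astuteness} is the probability that this holds and the point is also classified correctly. The \emph{distributional robustness} of an algorithm is the limit of its expected robustness as $n\to\infty$.

\subsection{Nearest Neighbors and Robust Interiors}

The classifier $A_k(S_n,x)$ outputs $1$ if at least half of the $k$ training points closest to $x$ have label $1$, and outputs $0$ otherwise. Distance ties are broken by index.

Let $r_p(x)=\inf\{r:\mu(B(x,r))\ge p\}$. The \emph{robust interior} $\calX^+_{r,\Delta,p}$ is the set of $x\in\supp(\mu)$ such that
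\[ \eta\ge\tfrac12+\Delta\ \text{ on } B(x',r_p(x'))\cap\calX\quad\text{for every } x'\in B^o(x,r)\cap\calX . \]
The set $\calX^-_{r,\Delta,p}$ is defined in the same way with $\eta\le\frac12-\Delta$, and $\calX_{r,\Delta,p}$ is their union. These sets contain the strict interiors of~\cite{WJC}, and they grow as $p$ decreases.

The Bayes Optimal classifier has robustness radius at least $r$ on $\calX_{r,\Delta,p}$. Theorem~3.3 of~\cite{WJC} gives the same guarantee for Euclidean $k$-nearest neighbors on the strict interiors, with high probability, under \eqref{eq:wjc} and with $p$ slightly above $k/n$.

\section{Robustness of Nearest Neighbors in an Arbitrary Norm}
\label{sec:finite}

How large must $k$ be if this guarantee is to hold in every norm? We identify two regimes, which meet at $k\approx\sqrt{dHn\log(1/\Delta)}/\Delta$.

\subsection{Low $k$ Regime}

\subsubsection{Definitions}

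Our adversary moves the test point so as to switch groups of training points in and out of its neighborhood. The following property makes this possible.

\begin{definition}[Switchable Norm]\label{def:switch}
A norm on $\bbR^d$ is switchable if there are a constant $\kappa\ge0$ and compact sets $C_1,C_2,\dots$, called cells, such that:
\begin{enumerate}
\item[(a)] for every $T\subseteq\bbN$ there is a $c_T\in B(0,1)$ such that $B(c_T,1)$ contains $C_i$ for all $i\in T$ and is disjoint from $C_i$ for all $i\notin T$;
\item[(b)] $\log(1/\vol(C_i))\le\kappa+33\,i/d$ for all $i$.
\end{enumerate}
\end{definition}

Condition (b) bounds the entropy needed to put data in the $i$-th cell. Its factor $1/d$ is the source of the $\sqrt d$ in the lower bound.

\subsubsection{Main Results}

We first show that switchable norms are dense.

\begin{theorem}\label{thm:norm}
Let $d\ge3$ and $\epsilon\in(0,1)$. For every norm $\|\cdot\|_0$ on $\bbR^d$ there is a switchable norm $\|\cdot\|$ with $(1-\epsilon)\|x\|_0\le\|x\|\le(1+\epsilon)\|x\|_0$ for all $x$.
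\end{theorem}

In any such norm, adversarial examples can be planted at prescribed locations.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Fix a switchable norm on $\bbR^d$, numbers $H,\delta>0$, and a finite nonempty set $Z\subset(0,1)^d$. For all sufficiently large $n$, all $\Delta\in(0,\frac14]$ and all
\[ k\le\min\left\{\frac c\Delta\sqrt{\frac{dHn\log(1/\Delta)}{|Z|}},\ \frac n{\log^2n}\right\}, \]
there is a $\mu$ with support $\calX$ and $H(\mu)\le H$ for which the following holds. For every $\eta$ with $|\eta-\frac12|\le\Delta$, with probability at least $1-\delta$,
\[ \rho(A_k(S_n,\cdot),x)\le\min_{z\in Z}\|x-z\|+\frac1n\qquad\text{for all }x\in\calX . \]
\end{theorem}

\paragraph{Remarks.}
The theorem covers any target classifier whose labels are flipped with probability $\frac12-\Delta$. If $\eta\equiv\frac12+\Delta$, then $\calX_{r,\Delta,p}$ is the whole cube for every $r$ and $p$, so a single point $z$ already violates the guarantee. Taking $Z$ to be an $r/2$-net makes the astuteness at radius $r$ equal to zero. This changes the bound on $k$ only by a factor independent of $n$, $H$ and $\Delta$.

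The logarithm arises as follows. We group the cells in pairs and put about $m_i$ training points in each cell of the $i$-th pair. Choosing the more favorable cell of this pair moves the vote by about $\sqrt{m_i}$, and the pair costs about $im_i/(dn)$ in entropy. The best allocation has $m_i\propto i^{-2}$, with sizes ranging from about $\Delta^{-2}$ down to $1$. Both sums are then harmonic, and the vote moves by about $\sqrt{dHn\log(1/\Delta)}$. The attack succeeds when this exceeds $\Delta k$. The proofs are in Appendix~\ref{app:finite}.

\subsection{High $k$ Regime}

We next show that no norm and no distribution permits a substantially better attack.

\begin{theorem}\label{thm:upper}
Take any norm on $\bbR^d$ and any distribution with $H(\mu)\le H$. Let $\Delta\in(0,\frac12]$ and
\[ n\ \ge\ k\ \ge\ \max\left\{\frac{250\sqrt{dHn\log(1/\Delta)}}{\Delta},\ \frac{800\,d\log(6dn)}{\Delta^2}\right\}. \]
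Then with probability at least $1-e^{-\Delta^2k/800}$, for all $r>0$ and all $x\in\calX_{r,\Delta,k/n}$, the classifier $A_k(S_n,\cdot)$ outputs the Bayes Optimal label at $x$ and has robustness radius at least $r$ there.
\end{theorem}

Let $k^*(n,d,H,\Delta)$ be the least $k$ such that, for every norm on $\bbR^d$, every distribution with $H(\mu)\le H$ and every $r>0$, the robustness radius of $A_k(S_n,\cdot)$ is at least $r$ throughout $\calX_{r,\Delta,k/n}$ with probability at least $1/2$.

\begin{corollary}\label{cor:main}
There are absolute constants $c,C>0$ such that for all $d\ge3$, $H>0$, $n\ge n_0(d,H)$ and $n^{-1/2}\log^3n\le\Delta\le\frac14$,
\[ c\,\frac{\sqrt{dHn\log(1/\Delta)}}{\Delta}\ \le\ k^*(n,d,H,\Delta)\ \le\ C\,\frac{\sqrt{dHn\log(1/\Delta)}}{\Delta}. \]
\end{corollary}

\paragraph{Remarks.}
First, \eqref{eq:wjc} and $k\le n$ imply $\Delta^2k\ge C^2d\log n$, and hence $\Delta\ge n^{-1/2}$ and $d\le n$. So for $H\le1$ and a large enough constant, \eqref{eq:wjc} implies the hypothesis of Theorem~\ref{thm:upper}. For $H=1$ and $\Delta=n^{-a}$ with fixed $0<a<\frac12$, Corollary~\ref{cor:main} shows that \eqref{eq:wjc} is optimal up to a constant factor.

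Second, the condition $d\ge3$ is needed. In the plane, balls have VC dimension at most $3$ in every norm~\cite{NT}, and order $\log n/\Delta^2$ neighbors suffice.

Third, the densities in Theorem~\ref{thm:lower} have very tall and thin peaks, and this cannot be avoided. The proof of Theorem~\ref{thm:upper} shows that only the entropy of the region where $\varphi>\exp(\Delta^2k/(800d))$ matters.

\section{Distributional Robustness}
\label{sec:limit}

The distribution in Theorem~\ref{thm:lower} depends on $n$. Can more data repair the problem for a fixed distribution? Call $\eta$ \emph{noisy} if $\alpha\le\eta\le1-\alpha$ for some $\alpha>0$, and write
\[ \rho_n=\sup_{x\in\supp(\mu)}\rho(A_{k_n}(S_n,\cdot),x). \]
If $\rho_n\to0$ in probability, the distributional robustness is zero at every positive radius.

\begin{theorem}\label{thm:limit}
Let $k_n=o(n)$.
\begin{enumerate}
\item[(a)] Suppose $\liminf k_n/\sqrt n>0$. For every norm, every distribution with $H(\mu)<\infty$, and all $r>0$, $\Delta\in(0,\frac12]$ and $p\in(0,1]$, the robustness radius of $A_{k_n}(S_n,\cdot)$ is at least $r$ throughout $\calX_{r,\Delta,p}$ with probability tending to $1$.
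\item[(b)] Suppose $\liminf k_n/\sqrt n=0$. For every switchable norm there is a $\mu$ with density at least $\frac12$ and $H(\mu)<\infty$ such that, for every noisy $\eta$, $\rho_n\to0$ in probability along a subsequence. If $k_n=O(\sqrt n/\log n)$, this can be arranged along the whole sequence.
\item[(c)] For every switchable norm there is a $\mu$ with density at least $\frac12$ such that, for every noisy $\eta$, $\rho_n\to0$ in probability.
\end{enumerate}
\end{theorem}

For data on a curve, one simple distribution defeats all sequences at once.

\begin{theorem}\label{thm:circle}
Let $\mu$ be uniform on a horizontal circle in $(0,1)^3$. There is a norm on $\bbR^3$ such that $\rho_n\to0$ almost surely for every noisy $\eta$ and every $k_n=o(n)$.
\end{theorem}

\paragraph{Remarks.}
In all these examples, the accuracy converges to that of the Bayes Optimal classifier whenever $k_n\to\infty$~\cite{stone,CKP}. Theorems~\ref{thm:limit}(c) and~\ref{thm:circle} show that the guarantee of~\cite{WJC} does not extend to all metrics without an assumption on the distribution. The proofs are in Appendix~\ref{app:limit}.

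In the terminology of~\cite{WJC}, the failure is algorithmic. Suppose that we relabel each training point by its $k$-nearest neighbor vote and then run $1$-nearest neighbor, as in~\cite{XK}. The defense of~\cite{WJC} also takes votes only at training points. When $\eta\equiv\frac12+\Delta$, Hoeffding's inequality shows that all $n$ votes are correct with probability at least $1-ne^{-2k\Delta^2}$, in any metric. Thus on these instances $O(\log n/\Delta^2)$ neighbors suffice if the vote is taken at training time, while $o(n)$ neighbors do not if it is taken at the test point.

\section{Conclusion}

We have determined the number of neighbors that guarantees robustness in every norm. For data of bounded entropy, it matches the bound of Wang, Jha and Chaudhuri with $\log(1/\Delta)$ in place of $\log n$. Without a regularity assumption, no sublinear number is enough.

Two questions remain. Our norms are built for the purpose, and it would be interesting to know whether a distance used in applications also requires polynomially many neighbors. Also, our lower bound takes $n$ large compared with $d$, and we do not know the answer when they are comparable.

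\appendix

\section{Proofs from Section~\ref{sec:finite}}
\label{app:finite}

We use two standard inequalities~\cite{BLM}.
\begin{itemize}
\item \emph{Bernstein.} A binomial variable with mean at most $m$ deviates from its mean by more than $\sqrt{2mu}+u$ with probability at most $2e^{-u}$.
\item \emph{Efron--Stein.} If $F$ is a function of independent variables and $F_t$ is any function of all but the $t$-th, then $\Var F\le\sum_t\E(F-F_t)^2$. We take $F_t$ to be $F$ computed with the $t$-th example deleted.
\end{itemize}

Let $N_y(E)$ denote the number of training points in $E$ with label $y$.

\begin{lemma}\label{lem:vote}
If a ball $B$ centered at $x$ has $N_y(B)>k/2>N_{1-y}(B)$, then $A_k(S_n,x)=y$.
\end{lemma}

\begin{proof}
Either the $k$ nearest neighbors of $x$ include all training points in $B$, or they all lie in $B$. In the first case more than $k/2$ of them have label $y$. In the second, fewer than $k/2$ have label $1-y$.
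\end{proof}

\subsection{Construction of Switchable Norms}

\begin{proof}(Of Theorem~\ref{thm:norm})
By Auerbach's lemma, $\bbR^d$ has a basis in whose coordinates
\[ \max_i|x_i|\le\|x\|_0\le\sum_i|x_i| . \]
We use these coordinates throughout the proof. Let $q=\lfloor d/3\rfloor\ge d/5$. For $j\le q$, call $x^{[j]}=(x_{3j-2},x_{3j-1},x_{3j})$ the $j$-th block of $x$. Put $s=\epsilon/(4d)$ and $\gamma_\ell=s^29^{-\ell}/16$.

\smallskip\noindent\textbf{One block.}
For $a\in\bbR^2$, define a point of a paraboloid and a linear functional on $\bbR^2\times\bbR$ by
\[ P(a)=(a,\,1-|a|^2),\qquad \Lambda_a(v,w)=\frac{2\langle a,v\rangle+w}{1+|a|^2}. \]
They satisfy
\begin{equation}\label{eq:tangent}
\Lambda_a(P(b))=1-\frac{|a-b|^2}{1+|a|^2}.
\end{equation}
For $\omega\in\{0,1\}^\bbN$ and $\ell\in\bbN$, let $t(\omega)=s\sum_i\omega_i3^{-i}\in[0,s/2]$ and $a(\ell,\omega)=(s3^{-\ell},t(\omega))$. Define a seminorm on $\bbR^3$ by
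\[ G(\xi)=\sup\big\{(1+\gamma_\ell)\,|\Lambda_{a(\ell,\omega)}(\xi)| \ :\ \ell\in\bbN,\ \omega\in\{0,1\}^\bbN,\ \omega_\ell=0\big\}. \]
The coordinates of $a(\ell,\omega)$ sum to at most $s$, so
\begin{equation}\label{eq:lip}
G(\xi)\le(1+s)(1+2s)\max_i|\xi_i|\le(1+\epsilon)\max_i|\xi_i| .
\end{equation}
We claim that
\begin{equation}\label{eq:bit}
G\big(P(a(\ell,\omega))\big)\ \begin{cases}\ge1+\gamma_\ell&\text{if }\omega_\ell=0,\\ \le1-\gamma_\ell&\text{if }\omega_\ell=1.\end{cases}
\end{equation}
The first case is \eqref{eq:tangent} with $a=b$. For the second, let $b=a(\ell,\omega)$, take any $a=a(\ell',\omega')$ with $\omega'_{\ell'}=0$, and set $i=\min(\ell,\ell')$. If $\ell\ne\ell'$, the first coordinates of $a$ and $b$ differ by at least $\frac23s3^{-i}$. If $\ell=\ell'$, then $\omega$ and $\omega'$ first differ at an index at most $i$, so the second coordinates differ by at least $\frac12s3^{-i}$. In both cases \eqref{eq:tangent} gives $0\le\Lambda_a(P(b))\le1-2\gamma_i$. Since $(1+\gamma_{\ell'})(1-2\gamma_i)\le1-\gamma_i\le1-\gamma_\ell$, the claim follows.

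\smallskip\noindent\textbf{The norm and the cells.}
Define
\[ \|x\|=\max\big\{(1-\epsilon)\|x\|_0,\ G(x^{[1]}),\dots,G(x^{[q]})\big\}. \]
This is a norm, and by \eqref{eq:lip} it has the required distortion.

Let $C_{j,\ell}$ be the box of points $x$ such that $x^{[j]}$ is within $\gamma_\ell/4$ of $(s3^{-\ell},\,0,\,1-s^29^{-\ell})$ in each coordinate, and all coordinates outside block $j$ lie in $[-s,s]$. The box is thin in only three directions, so its volume is a constant times $729^{-\ell}$. Give it the index $i=(\ell-1)q+j$. Then $\ell\le1+5i/d$, and $5\log729<33$ gives condition (b).

Given $T$, let $\omega^j_\ell=1$ exactly when the index of $C_{j,\ell}$ is in $T$. Let $c_T$ have $j$-th block $(0,-t(\omega^j),t(\omega^j)^2)$ for each $j$, and let its remaining coordinates be zero. Then $\|c_T\|\le2ds\le1$.

Take $x\in C_{j,\ell}$. Block $j$ of $x-c_T$ is within $\gamma_\ell/4$ of $P(a(\ell,\omega^j))$ in each coordinate. By \eqref{eq:lip} and \eqref{eq:bit}, the value of $G$ on this block is above $1$ if $\omega^j_\ell=0$ and below $1$ if $\omega^j_\ell=1$.

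It remains to check that the other terms in $\|x-c_T\|$ are below $1$. Coordinate $3j$ of $x-c_T$ has absolute value at most $1+2s$, and all others at most $2s$. Hence $G\le4s<1$ on the other blocks, and $(1-\epsilon)\|x-c_T\|_0\le(1-\epsilon)(1+2ds)<1$. This proves condition (a).
\end{proof}

\subsection{Proofs for Low $k$}

Fix a switchable norm. By Definition~\ref{def:switch}(a), its cells are pairwise disjoint and lie in $B(0,2)$. A \emph{gadget} at $z$ with scale $\lambda$ is a finite collection of the sets $z+\lambda C_i$, again called cells, each with a weight. We require $B(z,2\lambda)\subseteq\calX$.

Our marginals are mixtures. With probability equal to the weight of a cell, a point is drawn uniformly from that cell. With the remaining probability, it is drawn uniformly from $\calX$. Convexity of $t\log t$ gives
\begin{equation}\label{eq:entropy}
H(\mu)\le\sum_{\text{cells }z+\lambda C_i}(\text{weight of the cell})\Big(d\log\frac1\lambda+\kappa+\frac{33\,i}d\Big).
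\end{equation}
A gadget is \emph{clean} if every training point in $B(z,2\lambda)$ was drawn from one of its own cells. In that case, $B(z+\lambda c_T,\lambda)$ contains exactly the training points drawn from its cells with indices in $T$.

We begin with a simple attack that selects training points one at a time.

\begin{lemma}\label{lem:single}
Suppose a gadget has $M$ cells of weight $w/M$ each, where $nw\le M$, and suppose $\alpha\le\eta\le1-\alpha$. Outside an event of probability $50/(\alpha^2nw)$, the following holds. If the gadget is clean and $k\le\alpha nw/6$, then $A_k(S_n,\cdot)$ takes both values on $B(z,\lambda)$.
\end{lemma}

\begin{proof}
Let $F_y$ count the cells from which exactly one point is drawn, that point having label $y$. Since $w/M\le1/n$,
\[ \E F_y\ge\alpha nw(1-w/M)^{n-1}\ge\alpha nw/e . \]
Deleting an example changes $F_y$ by at most $1$, and only if it was drawn from the gadget. So $\Var F_y\le nw$ by Efron--Stein. As $1/e-1/6>1/5$, Chebyshev's inequality gives $\Pr(F_y<\alpha nw/6)\le25/(\alpha^2nw)$.

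If $F_y\ge k$, let $T$ index $k$ of these cells. For a clean gadget, all $k$ nearest neighbors of $z+\lambda c_T$ then have label $y$.
\end{proof}

\begin{proof}(Of Theorem~\ref{thm:lower})
We take $c=10^{-6}$ and put $W=10^{-3}\sqrt{dHn/|Z|}$. Asymptotic notation refers to $n\to\infty$ with the norm, $H$ and $Z$ fixed, and is uniform in $k$, $\Delta$ and $\eta$.

Place a gadget of scale $1/n$ at each $z\in Z$, with weights given below. Their total weight will be $o(1)$, so $\mu$ has support $\calX$. For large $n$, the balls $B(z,2/n)$ are disjoint and lie in $\calX$. Switchable norms have $d\ge3$, since their balls have infinite VC dimension~\cite{NT}. So all gadgets are clean with probability $1-O(n^{1-d})=1-o(1)$.

It suffices to show that $H(\mu)\le H$ and that, for each $z$, the classifier takes both values on $B(z,1/n)$ with probability $1-o(1)$. Indeed, one of those two values differs from its value at $x$.

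\smallskip\noindent\textbf{Small $k$.}
If $k\le3W$, use the first $M=\lceil72W\rceil$ cells, each with weight $1/n$. By \eqref{eq:entropy},
\[ H(\mu)\le o(1)+\frac{33|Z|M^2}{dn}\le o(1)+0.18H . \]
Lemma~\ref{lem:single} with $\alpha=\frac14$ and $nw=M$ finishes this case. From now on, let $k>3W$.

\smallskip\noindent\textbf{The weights.}
Set
\[ \theta=\log(k/W)\in(1,\log n],\qquad b=\lfloor W/\sqrt\theta\rfloor,\qquad a=\lceil be^{-\theta}\rceil,\qquad m_i=(b/i)^2 . \]
All sums over $i$ range over $a<i\le b$, so $m_i\ge1$. Since $k\le n/\log^2n$, we have $be^{-\theta}=bW/k=\Omega(\log^{3/2}n)$. Hence $a\to\infty$ and $\log(b/a)=\theta-o(1)$. For large $n$ it follows that $b\ge W/(2\sqrt\theta)$ and
\begin{equation}\label{eq:sums}
\sum_i\frac1i\le\theta,\qquad\sum_{i\text{ odd}}\frac1i\ge\frac\theta3,\qquad\sum_{i\text{ even}}\frac1i\ge\frac\theta3,\qquad\sum_im_i\le\frac{b^2}a\le k .
\end{equation}
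Give cells $2i$ and $2i+1$ weight $m_i/n$ each, and call them pair $i$. Give cell $1$ weight $(k-\sum_im_i)/n$. Each gadget has total weight at most $2k/n$. Using $2i+1\le3i$ in \eqref{eq:entropy},
\[ H(\mu)\le O\Big(\frac{k\log n}n\Big)+\frac{198|Z|}{dn}\sum_iim_i\le o(1)+\frac{198|Z|\,b^2\theta}{dn}\le H . \]

The hypothesis on $k$ implies
\begin{equation}\label{eq:margin}
\Delta k\le W\sqrt\theta/100 .
\end{equation}
To see this, let $u=\Delta k/W=\Delta e^\theta$. The hypothesis reads $u^2\le10^{-6}(\theta+\log(1/u))$. If $u>\sqrt\theta/100$, it would give $10^{-4}\theta<10^{-6}(\theta+\log100)$, which is false for $\theta>1$.

\smallskip\noindent\textbf{The attack.}
We find a point of $B(z,1/n)$ with a strict majority of $0$s among its neighbors. Exchanging the labels gives a point with a strict majority of $1$s. Changing training labels from $1$ to $0$ preserves a majority of $0$s, so by a monotone coupling we may assume $\eta\equiv\frac12+\Delta$.

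Let $n_{h,y}$ be the number of examples with label $y$ drawn from cell $h$ of the gadget at $z$. Let $T$ consist of cell $1$ and one cell from each pair:
\begin{itemize}
\item for odd $i$, the cell with fewer examples labeled $1$;
\item for even $i$, the cell with more examples labeled $0$.
\end{itemize}
In a tie, take cell $2i$. Let $K_y=\sum_{h\in T}n_{h,y}$. By Lemma~\ref{lem:vote}, applied to $B(z+c_T/n,1/n)$, it is enough to show that $K_1<k/2<K_0$ with probability $1-o(1)$.

Put $V_{i,y}=n_{2i,y}-n_{2i+1,y}$. Let $\sigma_i=1$ if cell $2i$ is chosen, and $\sigma_i=-1$ otherwise. Then
\begin{equation}\label{eq:split}
K_1=\underbrace{n_{1,1}+\frac12\sum_i(n_{2i,1}+n_{2i+1,1})}_{U}\ -\ \frac12\underbrace{\sum_{i\text{ odd}}|V_{i,1}|}_{F}\ +\ \frac12\underbrace{\sum_{i\text{ even}}\sigma_iV_{i,1}}_{R}.
\end{equation}
We treat the three terms in turn.

The term $U$ is a sum of $n$ independent variables in $[0,1]$, with $\E U=k/2+\Delta k$. Hence $\Var U\le k$.

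Each $V_{i,y}$ is a sum of $n$ independent symmetric variables in $\{0,\pm1\}$. Both labels have probability at least $\frac14$, so its variance $v$ lies in $[m_i/2,\,2m_i]$. As $v\ge\frac12$, its fourth moment is at most $v+3v^2\le5v^2$. H\"older's inequality gives
\[ \E|V_{i,y}|\ge\frac{v^{3/2}}{(\E V_{i,y}^4)^{1/2}}\ge\sqrt{v/5}\ge\frac b{4i}. \]
By \eqref{eq:sums}, $\E F\ge b\theta/12\ge W\sqrt\theta/24$. Deleting an example changes $F$ by at most $1$, and only if it was drawn from the gadget, so $\Var F\le2k$.

For even $i$, the sign $\sigma_i$ depends only on the counts of label $0$. Exchanging $n_{2i,1}$ and $n_{2i+1,1}$ preserves the joint law of all counts, negates the $i$-th term of $R$, and fixes its other terms. So these terms are centered and uncorrelated. Thus $\E R=0$ and $\Var R\le\sum_i2m_i\le2k$.

Combining these bounds with \eqref{eq:margin} and \eqref{eq:split},
\[ \E K_1\le\frac k2+\frac{W\sqrt\theta}{100}-\frac{W\sqrt\theta}{48}\le\frac k2-\frac W{100},\qquad\Var K_1\le\big(\sqrt k+\sqrt{2k}\big)^2\le6k . \]
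For $K_0$, the even pairs contribute $+\frac12|V_{i,0}|$, the odd pairs contribute centered terms, and the analogue of $U$ has mean $k/2-\Delta k$. The same bounds give $\E K_0\ge k/2+W/100$ and $\Var K_0\le6k$. By Chebyshev's inequality, the attack fails with probability $O(k/W^2)=O(1/\log^2n)$.
\end{proof}

\subsection{Proofs for High $k$}

We prove a stronger form of Theorem~\ref{thm:upper}, in which only the peaks of the density contribute.

\begin{theorem}\label{thm:uppertech}
Take any norm, and let $\mu$ have density $\varphi$. For $\Delta\in(0,\frac12]$ and $k\le n$, define
\[ L=\frac{\Delta^2k}{800d},\qquad J=\lceil\log_2(1/\Delta)\rceil,\qquad H_L=\int_{\{\varphi>e^L\}}\varphi\log\varphi . \]
If $L\ge\log(6dn)$ and $\Delta k\ge100\sqrt{JdnH_L}$, then the conclusion of Theorem~\ref{thm:upper} holds.
\end{theorem}

We need a bracketing bound that does not depend on the norm.

\begin{lemma}\label{lem:bracket}
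For every norm and every $v\in(0,1]$, there are at most $(6d/v)^{d+1}$ pairs of sets $U\subseteq V\subseteq\calX$ with $\vol(V\setminus U)\le v$ such that each closed ball $B$ centered in $\calX$ satisfies $U\subseteq B\cap\calX\subseteq V$ for one of the pairs.
\end{lemma}

\begin{proof}
Let $h=\lceil5d/v\rceil\le6d/v$ and $Q=[-1/h,1/h]^d$. For a compact convex $K$, put $K^+=K+Q$ and $K^-=\{x:x+Q\subseteq K\}$. We obtain $K^+$ from $K$ by $d$ successive dilations by axis-parallel segments, and $K^-$ by $d$ successive erosions. Each step preserves convexity, and changes the intersection with any line parallel to that axis by length at most $2/h$. By Fubini's theorem, $K^+\setminus K$ and $K\setminus K^-$ each have volume at most $2d/h$ inside $\calX$.

For each $z\in\{1/h,2/h,\dots,1\}^d$, choose radii $0=s_0<\dots<s_h$ with $\vol(B(z,s_i)\cap\calX)=i/h$, taking $s_h$ to be the diameter of $\calX$. Larger radii produce no new intersections with $\calX$. Every $x\in\calX$ lies in some $z+Q$, and then for $s_i\le s\le s_{i+1}$,
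\[ B(z,s_i)^-\subseteq B(x,s)\subseteq B(z,s_{i+1})^+ . \]
Intersecting with $\calX$ gives $h^{d+1}$ pairs, each with a gap of volume at most $(4d+1)/h\le v$.
\end{proof}

\begin{proof}(Of Theorem~\ref{thm:uppertech})
Call a closed ball \emph{small} if it is centered in $\calX$ and has $\mu$-mass at most $k/n$. We show that with probability at least $1-e^{-dL}$,
\begin{equation}\label{eq:uniform}
|N_y(B)-\E N_y(B)|<\Delta k\quad\text{for all small }B\text{ and both labels }y .
\end{equation}
This implies the theorem. Indeed, let $x\in\calX^+_{r,\Delta,k/n}$ and $x'\in B^o(x,r)\cap\calX$. Since $\mu$ has a density, $B=B(x',r_{k/n}(x'))$ has mass exactly $k/n$. So $\E N_1(B)\ge k/2+\Delta k$ and $\E N_0(B)\le k/2-\Delta k$. By \eqref{eq:uniform} and Lemma~\ref{lem:vote}, $A_k(S_n,x')=1$. The set $\calX^-_{r,\Delta,k/n}$ is symmetric.

Let $L_j=2^jL$ for $0\le j\le J$. Partition $\calX$ into the layers
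\[ E_0=\{\varphi\le e^{L_0}\},\qquad E_j=\{e^{L_{j-1}}<\varphi\le e^{L_j}\}\ \ (1\le j\le J),\qquad E_\infty=\{\varphi>e^{L_J}\}. \]
Put $m_0=2k$, and $m_j=n\mu(E_j)$ for $j\in\{1,\dots,J,\infty\}$. The definition of $H_L$ gives
\begin{equation}\label{eq:layers}
\sum_{j=1}^Jm_jL_j\le2nH_L,\qquad m_\infty L_J\le nH_L .
\end{equation}

For each $j\le J$, apply Lemma~\ref{lem:bracket} with $v=e^{-L_j}/n$, and keep the pairs that bracket a small ball. There are at most $(6dne^{L_j})^{d+1}\le e^{4dL_j}$ of them. Each satisfies $n\mu((V\setminus U)\cap E_j)\le1$ and $n\mu(V\cap E_j)\le m_j$.

Apply Bernstein's inequality with $u_j=8dL_j$ to all the counts $N_y(U\cap E_j)$ and $N_y(V\cap E_j)$. Apply it also, with $u_J$, to the number of points in $E_\infty$. Since $e^L\ge6$, the total failure probability is at most
\[ \sum_{j=0}^J8e^{-4dL_j}+2e^{-u_J}\le18e^{-4dL}\le e^{-dL}. \]
Suppose no failure occurs, and let $B$ be small. For $j\le J$, the count $N_y(B\cap E_j)$ is within $\sqrt{2m_ju_j}+u_j+1$ of its mean. Both $N_y(B\cap E_\infty)$ and its mean lie in $[0,2m_\infty+2u_J]$. We sum over the layers, using $\sum_j(u_j+1)\le4u_J$, the Cauchy--Schwarz inequality and \eqref{eq:layers}:
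\[ |N_y(B)-\E N_y(B)|\le2\sqrt{ku_0}+\sqrt{32JdnH_L}+6u_J+\frac{2nH_L}{L_J}. \]
Now $u_0=\Delta^2k/100$ and $1/\Delta\le2^J\le2/\Delta$. So the four terms are at most $0.2\Delta k$, $0.06\Delta k$, $0.12\Delta k$ and $0.16\Delta k$ respectively. This proves \eqref{eq:uniform}.
\end{proof}

\begin{proof}(Of Theorem~\ref{thm:upper})
The function $t\log t-t+1$ is nonnegative, and is at least $\frac12t\log t$ for $t\ge e^2$. Evaluated at $\varphi$, it integrates to $H(\mu)$. Since $L\ge\log(6dn)>2$, we get $H_L\le2H$. Also $J\le3\log(1/\Delta)$ and $100\sqrt6<250$, so Theorem~\ref{thm:uppertech} applies.
\end{proof}

\begin{proof}(Of Corollary~\ref{cor:main})
Uniformly over the stated range of $\Delta$, the quantity $\sqrt{dHn\log(1/\Delta)}/\Delta$ is $o(n/\log^2n)$, and it dominates $d\log(6dn)/\Delta^2$. The upper bound now follows from Theorem~\ref{thm:upper}. For the lower bound, fix a norm from Theorem~\ref{thm:norm}. Apply Theorem~\ref{thm:lower} with $|Z|=1$, $\delta=\frac14$ and $\eta\equiv\frac12+\Delta$, and take any $r>1/n$.
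\end{proof}

\section{Proofs from Section~\ref{sec:limit}}
\label{app:limit}

We first combine gadgets for different sample sizes into one distribution. Random locations keep them from interfering with each other.

\begin{lemma}\label{lem:stack}
Fix a switchable norm and a sequence $k_n$. Let $I_1,I_2,\dots$ be finite sets of sample sizes with strictly increasing maxima $n_j$. Let $w_j>0$ satisfy
\[ \sum_jw_j<\infty\qquad\text{and}\qquad R_j:=\min_{n\in I_j}\frac{nw_j}{k_n}\to\infty . \]
Then there is a $\mu$ with density at least $\frac12$ such that, for every noisy $\eta$, $\rho_n\to0$ in probability along $\bigcup_jI_j$. If $\sum_jw_j(n_jw_j+\log n_j)<\infty$, then also $H(\mu)<\infty$.
\end{lemma}

\begin{proof}
Choose integers $h_j\to\infty$ with $h_j^{2d}/R_j\to0$. At stage $j$, divide $\calX$ into $h_j^d$ equal subcubes and put one gadget in each. The gadget has scale $\lambda_j=n_j^{-2}$, and total weight $w_j/h_j^d$ spread equally over the first $\lceil n_jw_j\rceil$ cells. Its location $z$ is uniform in the concentric cube of half the side length. All locations are independent.

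After discarding finitely many stages, we may assume that $\sum_jw_j\le\frac12$, that $h_j^d\le R_j\le n_j$, and that each $B(z,2\lambda_j)$ lies in its subcube. The resulting mixture $\mu$ has density at least $\frac12$. The entropy claim follows from \eqref{eq:entropy}.

Averaged over its location, a gadget of stage $j$ contributes density at most $2^dw_j$ on its subcube and zero elsewhere. So any collection of mixture components has averaged density at most $2^d$. Conditional on the location $z$ of one gadget of stage $j$, the expected mass that all other components put on $B(z,2\lambda_j)$ is therefore $O(\lambda_j^d)=O(n_j^{-6})$. Let $\psi_j$ be the sum of these masses over the gadgets of stage $j$. Then
\[ \E\sum_jn_j\psi_j=O\Big(\sum_jn_j^{-4}\Big)<\infty . \]
Fix locations for which $n_j\psi_j\to0$.

Now let $\alpha\le\eta\le1-\alpha$ and $n\in I_j$. All gadgets of stage $j$ are clean with probability at least $1-n_j\psi_j$. Each has $nw\ge R_jk_n/h_j^d$, which exceeds $6k_n/\alpha$ for large $j$. By Lemma~\ref{lem:single}, the classifier takes both values in every subcube, except with probability at most
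\[ n_j\psi_j+\frac{50h_j^{2d}}{\alpha^2R_j}\to0 . \]
When it does, $\rho_n$ is at most the diameter of a subcube, which tends to zero.
\end{proof}

\begin{proof}(Of Theorem~\ref{thm:limit})
(a) In Theorem~\ref{thm:uppertech} we have $L=\Omega(\sqrt n)$, so $H_L\to0$ by dominated convergence. Both hypotheses therefore hold for large $n$. Eventually $k_n/n\le p$, and then $\calX_{r,\Delta,p}\subseteq\calX_{r,\Delta,k_n/n}$.

(b) Choose increasing $n_j$ with $k_{n_j}\le4^{-j}\sqrt{n_j}$. Apply Lemma~\ref{lem:stack} with $I_j=\{n_j\}$ and $w_j=2^{-j}/\sqrt{n_j}$. Here $R_j\ge2^j$ and $n_jw_j^2=4^{-j}$. If $k_n=O(\sqrt n/\log n)$, take instead $I_j=(2^{j-1},2^j]\cap\bbN$ and $w_j=2^{-j/2}j^{-3/4}$. Here $R_j=\Omega(j^{1/4})$ and $n_jw_j^2=j^{-3/2}$. In both cases $\sum_jw_j\log n_j<\infty$, so the entropy is finite.

(c) Choose $n_0<n_1<\cdots$ such that $k_n\le4^{-j}n$ for all $n>n_{j-1}$. Apply Lemma~\ref{lem:stack} with $I_j=(n_{j-1},n_j]\cap\bbN$ and $w_j=2^{-j}$.
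\end{proof}

\begin{proof}(Of Theorem~\ref{thm:circle})
After translating and scaling, the circle is $\Gamma=\{x:|x|=1,\ x_3=0\}$, and the instance space contains a neighborhood of it. We build a unit ball with infinitely many increasingly flat spherical patches, and place patterns along their circles of latitude.

\smallskip\noindent\textbf{The patches.}
Let $(p_j)$ be a dense sequence in $\Gamma$. Let $e_3=(0,0,1)$, $t_j=1/j$ and $\nu_j=(p_j+t_je_3)/\sqrt{1+t_j^2}$. The heights of the unit vectors $\nu_j$ are positive and strictly decreasing. So we can choose $\beta_j\in(0,\frac12)$ such that the caps
\[ \Theta_j=\{x:|x|\le1,\ \langle x,\nu_j\rangle\ge1-\beta_j\} \]
and their reflections $-\Theta_j$ are pairwise disjoint. Let $Q_j=\{x:|x|\le1,\ \langle x,\nu_j\rangle\le1-\beta_j\}$.

Let $O_j$ be the closed Euclidean ball with radius $j+1$ and center $o_j=-(j+\zeta_j)\nu_j$. For $\zeta_j=0$, its interior contains the Euclidean unit ball except for $\nu_j$. By compactness, we can fix $\zeta_j\in(0,\beta_j)$ so that its interior still contains $Q_j$. The map
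\[ \Phi_j(p,t)=o_j+(j+1)\frac{p+te_3}{\sqrt{1+t^2}} \]
is a continuous injection of $\Gamma\times\bbR$ into $\partial O_j$. The point $\Phi_j(p_j,t_j)=(1-\zeta_j)\nu_j$ is interior to $\Theta_j$. So there are a closed arc $\Gamma_j$ around $p_j$, of positive length at most $1/j$, and a number $t_j'\in(t_j,2]$, such that $\Phi_j(\Gamma_j\times[t_j,t_j'])\subseteq\Theta_j$.

\smallskip\noindent\textbf{The norm.}
Let $F_{j,1},F_{j,2},\dots$ list the nonempty finite unions of closed dyadic subarcs of $\Gamma_j$. Choose $t_{j,m}\in(t_j,t_j']$ strictly decreasing to $t_j$ as $m\to\infty$. The set
\[ P_j=\Phi_j(\Gamma_j,t_j)\cup\bigcup_m\Phi_j(F_{j,m},t_{j,m}) \]
is a compact subset of $\Theta_j\cap\partial O_j$. Let $P$ be the closure of $\{|x|\le\frac12\}\cup\bigcup_j(P_j\cup-P_j)$, and let $K$ be its convex hull. Then $K$ is the unit ball of a norm with $\|\cdot\|\le2|\cdot|$.

For each $j$ we have $P\subseteq P_j\cup Q_j\subseteq O_j$. Every point of $\partial O_j$ is an extreme point of $O_j$, so $K\cap\partial O_j=P\cap\partial O_j=P_j$. Hence for $t=t_{j,m}$ and $p\in\Gamma$, we have $\Phi_j(p,t)\in K$ exactly when $p\in F_{j,m}$.

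We can write $\Phi_j(p,t)=(p-c)/\lambda$, with $\lambda=\sqrt{1+t^2}/(j+1)\le3/j$ and $c=-te_3-\lambda o_j$. Thus for every $j$ and $m$ there is a ball with
\begin{equation}\label{eq:cut}
B(c,\lambda)\cap\Gamma=F_{j,m}\qquad\text{and}\qquad\|c-p_j\|\le\lambda+2/j\le5/j .
\end{equation}

\smallskip\noindent\textbf{The attack.}
Fix $r>0$ small enough that the $r$-neighborhood of $\Gamma$ lies in the instance space. Choose finitely many indices $j>10/r$ such that the points $p_j$ form an $r/2$-net of $\Gamma$. Almost surely the training points are distinct, and for all large $n$ each chosen arc $\Gamma_j$ contains at least $k_n$ points of each label. This follows from the strong law of large numbers, since $\eta$ is noisy and $k_n=o(n)$.

For either label $y$, some $F_{j,m}$ then contains exactly $k_n$ training points, all labeled $y$. By \eqref{eq:cut}, the classifier outputs $y$ at a point within $r/2$ of $p_j$. So it takes both values within distance $r$ of every point of $\Gamma$, and $\rho_n\le r$ for all large $n$. Letting $r\to0$ along a sequence completes the proof.
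\end{proof}

\end{document}
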